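# Local Acceleration Does Not Extend to General Convex Bodies, Even with a Separation Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional gradient methods can be accelerated locally: after a finite burn-in, they converge on smooth strongly convex problems at a linear rate that does not depend on the dimension. This is known for polytopes, and for interior minimizers when a membership oracle is available. We show that it fails for general convex bodies, even if the method has both a linear optimization oracle and a separation oracle. For every $n\ge17$ and every deterministic method, there is one well-rounded body in $\mathbb R^n$, with valid oracle answers, on which the objective $\frac12\|x\|^2$ has error at least $c\,e^{-Ck/n}/\min\{k+1,n\}$ after $k$ calls, *for all $k$ simultaneously*. Linear optimization alone matches this up to the constants when $k\le n$ and when $k\ge n\log n$. For large odd $n$ we also construct one random body, and an objective of bounded condition number, on which every randomized method almost surely has error at least $e^{-Ck\log n/n}$ for all large $k$.

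## 1 Introduction

Conditional gradient (CG) methods [6] replace projections onto a feasible set $\mathcal X\subseteq\mathbb R^n$ by linear optimization (LO) over it. Their global linear rates on $L$-smooth, $\mu$-strongly convex problems necessarily depend on the dimension. Diakonikolas, Carderera and Pokutta [5] showed that this dependence can be confined to a burn-in phase. Their Locally Accelerated Conditional Gradients (LaCG) reach accuracy $\epsilon$ in $K+O(\sqrt{L/\mu}\log\frac1\epsilon)$ iterations, where $K$ depends on the instance but not on $\epsilon$.

They treat two settings. In one, the minimizer is interior and the method may also test membership in $\mathcal X$. In the other, the minimizer is arbitrary and $\mathcal X$ is a polytope. A common generalization looks plausible, because $K$ is unrestricted and the method may spend any finite amount of time learning the set. We therefore ask:

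> *Is dimension-independent local convergence possible on every convex body, if the method can optimize over the body and also separate points from it?*

The answer is no. The boundary can pose a new $n$-dimensional problem at every scale around the minimizer, and it can hide that problem from both oracles at once.

### 1.1 Limits of Single-Oracle Lower Bounds

For LO alone, minimizing $\|x\|^2$ over the probability simplex forces error $\Omega(1/k)$ for $k\le n/2$ [13, 14]. Recent lower bounds cover strongly convex sets [9, 22], smooth sets and randomized methods [23]. Their dimension grows with the number of calls, or is infinite. In a fixed dimension they are absorbed by the burn-in.

For separation alone, the classical bound $\Omega(n\log\frac1\epsilon)$ does hold in a fixed dimension [20], and polarity turns such constructions into constructions against LO. However, an instance that is hard for one oracle is typically easy for the other. A small hidden ball is located by two LO calls. If the simplex is a facet of a full-dimensional body, one separation call just outside that facet exposes its normal, and with it the minimizer.

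The difficulty is the following. To make LO uninformative, an adversary returns points that are far from the minimizer. To make separation uninformative, it returns halfspaces that are strongly tilted. With both oracles, every such point must lie in every such halfspace. Fresh orthogonal directions can enforce this, but they run out after $n$ calls.

### 1.2 Contributions and Related Work

**A tight local lower bound.** Theorem 3.4 gives, for each deterministic method, one body on which Euclidean projection costs $\Omega(n)$ calls per digit of accuracy, however long the method runs. The body lies between two known concentric balls whose radii differ by a factor of four. Since $O(n)$ LO calls per digit suffice (Proposition 2.1), adding separation improves the worst-case cost per digit by at most a constant factor. It does not improve the $1/k$ rate for $k\le n$ either. We know of no earlier lower bound for projection, in either regime, that allows both oracles.

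Stopping the construction after finitely many calls gives a polytope. This shows that a burn-in bound for a deterministic method in terms of $n$ and the critical radius $r_0$ of [5] must be $\Omega(n\log\frac1{r_0})$ for large $n$ and small $r_0$ (Remark 3.6).

**An adversary that reuses dimensions.** Resisting oracles that answer in fresh directions go back to [20]. Ours treats points and halfspaces symmetrically and confines their large components to two orthogonal subspaces. It then reuses those subspaces indefinitely, by a walk that freezes the few old constraints it is about to violate. The freezing idea comes from discrepancy minimization [19, 17].

**Randomized methods.** Theorem 4.1 gives one distribution of bodies on which every randomized method almost surely needs $\Omega(n/\log n)$ calls per digit, for large odd $n$. The proof nests hard instances at shrinking scales, as in [20], and uses the Wishart technique of Braverman, Hazan, Simchowitz and Woodworth [1]. The new ingredient is a local modification of a convex body for which *both* oracles reduce to a constant number of matrix–vector products.

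**Other related work.** LaCG was made parameter-free in [3]. Garber obtained acceleration under complementarity conditions [7] and a linear rate on the spectrahedron that is independent of the ambient dimension [8]. These results use special structure of the feasible set. For arbitrary compact convex sets and Lipschitz convex objectives, Halbey, Welzel and Pokutta [11] use $O(n^2\log n\cdot\log\frac n\epsilon)$ LO calls at fixed problem scales. Reductions between single oracles are studied in [10, 15], and Vempala [24] proves a nearly quadratic lower bound for optimization from membership alone.

## 2 Preliminaries

We minimize a known function $f$ over an unknown convex body $\mathcal X\subseteq\mathbb R^n$ with a known interior point $o$. The minimizer is $x^*$. Norms are Euclidean and $\mathcal B(x,r)$ is a closed ball. The method has two oracles:

* The *LO oracle* takes $c\ne0$ and returns a minimizer of $\langle c,\cdot\rangle$ over $\mathcal X$.
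* The *ray oracle* takes a ray starting at $o$. It returns the point where the ray exits $\mathcal X$ and a supporting halfspace at that point.

One ray call answers a membership or separation query, so our lower bounds cover those oracles.

A method chooses its calls adaptively, with no restriction on computation or memory, and outputs a point $x_k$ after $k$ calls, for every $k\ge0$. We set $\operatorname{err}_k=f(x_k)-f(x^*)$ if $x_k\in\mathcal X$, and $\operatorname{err}_k=\infty$ otherwise. Randomized methods are assumed measurable. The *critical radius* of a polytope instance is the least distance from $x^*$ to a convex hull of vertices that does not contain $x^*$.

Until Section 4, we take
$$f(x)=\tfrac12\|x\|^2,\qquad o=2e_n,\qquad \mathcal B(o,\tfrac12)\subseteq\mathcal X\subseteq\mathcal B(o,2).\tag{2.1}$$

### 2.1 What Linear Optimization Alone Achieves

The following upper bounds are standard; see [21] for primal recovery from cutting planes.

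**Proposition 2.1.** *Under (2.1), for every $k\ge1$ there is a method with $\operatorname{err}_k\le32\min\{\frac1{k+2},(1-\frac1e)^{k/n}\}$ that uses only LO calls.*

*Proof.* The first term is the CG bound $2LD^2/(k+2)$ [13], with $L=1$ and diameter $D\le4$.

For the second, start from the unit ball. At the current centroid $y_i$, obtain the LO answer $v_i$ and keep the part where $\langle v_i,y-y_i\rangle\ge0$. Output the least-norm point $\hat x$ of $\operatorname{co}\{v_1,\dots,v_k\}$.

This is a run of the center of gravity method for maximizing $\psi(y)=\min_i\langle y,v_i\rangle$ over the unit ball, and $\max\psi=\|\hat x\|$. That method has error at most $2\max|\psi|\,(1-1/e)^{k/n}$ [2, Theorem 2.1]. Since $\psi(y_i)\le\|x^*\|$ and $|\psi|\le4$, we get $\|\hat x\|-\|x^*\|\le8(1-1/e)^{k/n}$. Multiply by $(\|\hat x\|+\|x^*\|)/2\le4$. ∎

### 2.2 A Game with Points and Cuts

We use projective coordinates in which points and halfspaces look alike. Write $x=(\bar x,x_n)$. An *item* is a pair $(y,a)\in\mathbb R^{n-1}\times\mathbb R$ with *location* $y$. It has one of two *types*:

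* A *point* $(y,a)$ with $a<2$ stands for $x=e_n+(y,a)/(1-a/2)$. Every $x$ with $x_n>-1$ has this form, and $1/(1-a/2)=(1+x_n)/2$.
* A *cut* $(y',a')$ stands for the halfspace $\{\ell\ge0\}$, where $\ell(x)=(x_n-1)+a'\frac{1+x_n}2+\langle y',\bar x\rangle$.

Substituting the point into the cut gives
$$\ell(x)=\tfrac{1+x_n}2\,\big(a+a'+\langle y,y'\rangle\big).\tag{2.2}$$
We call $a+a'+\langle y,y'\rangle$ the *pairing* of the two items. They are *compatible* if it is nonnegative.

A *center* $z\in\mathbb R^{n-1}$ describes a candidate minimizer. The point $(z,-\|z\|^2/2)$ is the unit vector
$$\nu_z=\frac{(z,\ 1-\|z\|^2/4)}{1+\|z\|^2/4}.$$
The cut $(z,-\|z\|^2/2)$ has the affine function
$$\ell_z(x)=(1+\|z\|^2/4)\,(\langle\nu_z,x\rangle-1).\tag{2.3}$$
The *height* of an item over $z$ is its pairing with $(z,-\|z\|^2/2)$:
$$\alpha_z(y,a)=a+\langle y,z\rangle-\tfrac12\|z\|^2.$$
*Recentering at $z$* replaces every item $(y,a)$ by $(y-z,\alpha_z(y,a))$ and every center $z'$ by $z'-z$. It preserves pairings, heights, and the quantity $a+\|y\|^2/2$.

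In each round of the game, the adversary displays a nonempty compact set of *decoy* items of each type. An opponent submits an item that is compatible with all decoys of the other type. The adversary *replies* with an item of that other type and names a center. Submitted items and replies are *recorded*, and decoys are not.

A strategy *keeps the gaps* $g_1\ge g_2\ge\dots>0$ if the following hold.

* **(G1)** Each reply is compatible with all items of the opposite type recorded so far.
* **(G2)** The pairing of the submitted item with the reply equals its least pairing with a decoy of the reply's type.
* **(G3)** After round $k$, every recorded item has height at least $g_k$ over the current center $z_k$.
* **(G4)** All decoys, all replies and the items $(z_k,-\|z_k\|^2/2)$ are *small*, meaning that $\|y\|\le\frac1{10}$ and $|a|\le\frac1{400}$.

We will answer an oracle call as if the decoys were real. If a decoy would be the answer, (G2) lets us return the reply in its place. By (G3), no recorded point is close to optimal, and no recorded cut excludes the candidate minimizer.

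## 3 The Lower Bound Framework

We first give a strategy for a number of rounds proportional to $n$ (Section 3.1), and then continue it indefinitely (Section 3.2). Throughout, $n\ge17$, $T=\lfloor(n-1)/16\rfloor$ and $b=1/20$.

### 3.1 Warm-up: Fewer Calls than Dimensions

While fresh directions are available, one decoy of each type suffices. The reply is that decoy, moved far in a fresh direction. A short step of the center in the same direction then restores the height of the reply.

**Lemma 3.1.** *The adversary can keep the gaps $b^2/(4(k+1))$ for $k\le T$. All centers have norm at most $b/\sqrt2$. The centers and recorded locations lie in a subspace $Z$ of dimension at most $2T$.*

*Proof.* Let $t=b^2/4$, $z_0=0$ and $h_k=t-\|z_k\|^2/2$. We maintain
$$a+\langle y,z_k\rangle\ge t\quad\text{for all recorded items }(y,a).\tag{3.1}$$
In round $k$, the decoy of either type is $(z_{k-1},-t)$. The submitted item therefore satisfies (3.1) at $z_{k-1}$.

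Choose a unit vector $u_k$ orthogonal to $u_1,\dots,u_{k-1}$ and to all $k$ submitted locations. Reply with $(z_{k-1}+bu_k,-t)$, and set
$$z_k=z_{k-1}+(2h_{k-1}/b)\,u_k.$$
Earlier replies are located in the span of $u_1,\dots,u_{k-1}$. Thus $u_k$ is orthogonal to all locations recorded before this reply. For those items, the reply has the same pairing as the decoy, and (3.1) is unaffected. This gives (G1) and (G2). For the reply itself, the left side of (3.1) is $-t+\|z_{k-1}\|^2+2h_{k-1}=t$.

By (3.1), all heights are at least $h_k$. The numbers $\lambda_k=2h_k/b^2$ satisfy $\lambda_0=\frac12$ and $\lambda_k=\lambda_{k-1}(1-\lambda_{k-1})$. Hence $0<1/\lambda_k\le1/\lambda_{k-1}+2$, which gives $h_k\ge b^2/(4(k+1))$. Finally, $\|z_k\|^2\le2t$, which gives (G4). ∎

### 3.2 Arbitrarily Many Calls

Fix two orthogonal subspaces of $Z^\perp$, each of dimension $7T$, and assign one to each type. For an item with location $y$, let $y^{\rm own}$ and $y^{\rm opp}$ be the projections of $y$ onto the subspaces of its own and of the opposite type. Define
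$$N(y)=\|y^{\rm own}\|+\sqrt T\,\|y^{\rm opp}\|.$$
In coordinates recentered at the current center, an item has *margin* $\gamma>0$ if
$$a\ge T\gamma^2+\gamma N(y).$$

We play in phases of $T$ rounds. In a phase of scale $\sigma$, the center takes steps of length $\sigma$, and each reply is a decoy moved by $4\sigma T$ within its own subspace. The weights in $N$ reflect these two lengths. An item's own subspace carries only the short steps of the center, while its opposite subspace also carries the long replies with which it must be compatible.

The key lemma says that a whole phase costs only a constant factor in scale. Its proof is in Appendix A.1.

**Lemma 3.2** (One phase). *Recenter at the current center. Suppose that the recorded items form groups $j=1,2,\dots$ of at most $2T$ items each, and that group $j$ has margin $2^{j+3}\sigma$. Then the adversary can play $T$ rounds satisfying (G1) and (G2) so that:*

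1. *after each round, all recorded items have height at least $T\sigma^2/2$;*
2. *the centers have norm at most $\sigma\sqrt T$, and all decoys and replies have $a=-T\sigma^2$ and $\|y\|\le6\sigma T$;*
3. *after recentering at the last center, the hypothesis holds with $\sigma/80$ in place of $\sigma$.*

**Corollary 3.3.** *There are absolute constants $c',C'>0$ such that the adversary can keep the gaps $g_k=c'e^{-C'k/n}/\min\{k+1,n\}$ for all $k\ge1$.*

*Proof.* Play Lemma 3.1 and recenter at $z_T$. The $2T$ recorded items then have $N(y)=0$ and $a\ge b^2/(8T)$, so they have margin $b/(3T)$.

Apply Lemma 3.2 repeatedly, with $\sigma_p=80^{1-p}\,b/(48T)$ in phase $p\ge1$. A round $k$ of phase $p$ has $p\le k/T\le32k/n$ and $T\le\min\{k,n\}$. So the heights $T\sigma_p^2/2$ satisfy the claimed bound.

For (G4), return to the original coordinates. Centers have norm at most $b/\sqrt2+\sum_p\sigma_p\sqrt T\le3b/4$. Decoys and replies of the phases have $\|y\|\le3b/4+b/8\le b$. Their invariant $a+\|y\|^2/2$ has absolute value at most $b^2/128$, so $|a|\le b^2$. ∎

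**Theorem 3.4** (Main theorem). *There are absolute constants $c,C>0$ with the following property. For every $n\ge17$ and every deterministic method with LO and ray oracles, there are a body $\mathcal X$ satisfying (2.1) and valid oracle answers such that, for all $k\ge0$,*
$$\operatorname{err}_k\ \ge\ \epsilon_k:=\frac{c\,e^{-Ck/n}}{\min\{k+1,n\}}.$$
*For every $K$, there is also a polytope satisfying (2.1) on which this holds for all $k\le K$. Its minimizer is a vertex, and its critical radius is at least $\epsilon_K$.*

*Proof sketch.* An LO call submits the cut that supports the known points and the decoy points. A ray call submits the point where the ray leaves the known halfspaces and the decoy cuts. The body is the closed convex hull of all known points and the limiting candidate $\nu_z$. Its optimal value is $\frac12$, and (G3) keeps the points known after any round away from the unit ball. The full proof is in Appendix A.2. ∎

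**Remark 3.5** (No local acceleration). On the body of Theorem 3.4, accuracy $\epsilon$ requires at least $\frac nC\log\frac c{n\epsilon}$ calls. A guarantee of $K+A\log\frac1\epsilon$ calls therefore forces $A\ge n/C$, however $K$ depends on the instance. Here $L=\mu=1$.

**Remark 3.6** (Burn-in on polytopes). Suppose a deterministic method needs at most $K(n,r)+A\log\frac1\epsilon$ calls on all polytopes satisfying (2.1) with critical radius at least $r$. For $r<\min\{1,(c/n)^2\}$, take $\epsilon=r$ and apply the theorem with the largest $K$ such that $\epsilon_K>r$. This gives
$$K(n,r)\ge\Big(\frac n{2C}-A\Big)\log\frac1r-1.$$

## 4 Randomized Methods

The adversary of Section 3 reacts to the method's calls. Against a randomized method, the body must be fixed in advance.

Let $n=2m+1$ and write $x=(y,h)\in\mathbb R^{2m}\times\mathbb R$. In this section,
$$o=(0,\tfrac12),\qquad f(y,h)=\exp\big(h+\tfrac12\|y\|^2\big).$$
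The Hessian form of $f$ in direction $(u,v)$ is $f(y,h)\,\big(\|u\|^2+(\langle y,u\rangle+v)^2\big)$. So $f$ is $L$-smooth and $\mu$-strongly convex on $\mathcal B(o,2)$, with absolute constants $L$ and $\mu$.

**Theorem 4.1.** *There is an absolute constant $C$ such that, for every sufficiently large odd $n$, there is a random body with $\mathcal B(o,\frac14)\subseteq\mathcal X\subseteq\mathcal B(o,2)$ and the following property. Every randomized method with LO and ray oracles almost surely has*
$$\operatorname{err}_k\ge e^{-Ck\log n/n}\qquad\text{for all sufficiently large }k.$$
*Ties may be broken by any fixed measurable rule that depends only on the set of valid answers.*

*Proof sketch.* At each scale we insert a quadratic patch into the boundary, built from a shear by a random singular matrix. The inverse of a shear is again a shear, so both oracles can be evaluated with a few matrix–vector products. Locating the minimizer over the patch, however, yields an approximate kernel vector, and this takes $\Omega(n)$ products. The next patch is hidden at that minimizer, at a scale smaller by a factor $n^{O(1)}$.

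The patch must be attached with care, since taking an intersection or a convex hull with a known set could let an oracle solve the hard linear system. We attach it through the envelope of a concave family of shears. The full proof is in Appendix B. ∎

## 5 Discussion

A dimension-independent local rate needs an assumption on the feasible set near the minimizer. Convexity and roundness are not enough, even with a separation oracle and an unlimited burn-in. Polyhedrality is one sufficient assumption [5]. Our bounds do not exclude rates that depend on the curvature of the boundary, such as those in [16].

Two questions remain. We do not know whether the factor $\log n$ in Theorem 4.1 can be removed. It would also be interesting to find the optimal local rate with both oracles under two-sided curvature bounds. Rates for such sets from gauge and normal information appear in [18], and lower bounds for the Frank–Wolfe algorithm itself appear in [12].

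## A Omitted Proofs from Section 3

### A.1 Proof of Lemma 3.2

Let $t=T\sigma^2$. Items recorded before the phase are *old*, and the others are *new*.

For an old item $(y_i,a_i)$ in group $j$, put $\gamma_i=2^{j+3}\sigma\ge16\sigma$ and
$$v_i=\frac{y_i^{\rm own}+y_i^{\rm opp}}{\gamma_iN(y_i)},$$
with $v_i=0$ if $N(y_i)=0$. Then
$$\|v_i\|\le\frac1{\gamma_i},\qquad \|v_i^{\rm opp}\|\le\frac1{\gamma_i\sqrt T},\qquad \sum_i\frac{\sigma^2}{\gamma_i^2}\le\frac{2T}{64}\sum_{j\ge1}4^{-j}\le\frac T{64}.\tag{A.1}$$

The center $z$ starts at $0$ and stays in the sum of the two subspaces. After $k\le T$ rounds of the phase, we maintain $\|z\|^2=k\sigma^2$ and
$$a+\langle y,z\rangle\ge t+\tfrac\sigma5N(y)\quad\text{for all new items},\tag{A.2}$$
$$\sum_i\langle v_i,z\rangle^2\le\frac k{64},\qquad \max_i|\langle v_i,z\rangle|\le\frac14.\tag{A.3}$$
In particular, $N(z)\le2\sqrt T\|z\|\le2\sigma T$ for either type.

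**Decoys.** The decoys of each type are the items $(z+s,-t)$ with
$$s=s^{\rm own}+s^{\rm opp},\qquad \|s^{\rm own}\|\le\tfrac\sigma5\sqrt T,\qquad\|s^{\rm opp}\|\le\tfrac\sigma5 .$$
For an item of the other type, the minimum of $\langle y,s\rangle$ over these $s$ is $-\frac\sigma5N(y)$. So (A.2) says exactly that the item is compatible with all decoys of the type opposite to its own. In particular, the submitted item satisfies (A.2).

Fix an $s$ that minimizes the pairing with the submitted item. Let $E$ be the subspace of the reply's type, and let $I$ index the old items of the submitted type.

**Choosing a direction.** Call $i$ *frozen* if $|\langle v_i,z\rangle|\ge\frac18$. By (A.3), at most $T$ indices are frozen. Consider the following quadratic forms on $E$:
$$q_1(u)=\sum_i\langle v_i,\sigma u\rangle^2,\qquad q_2(u)=\sum_{i\in I}\langle v_i,4\sigma Tu\rangle^2 .$$
For $i\in I$, the projection of $v_i$ onto $E$ is $v_i^{\rm opp}$. By (A.1), the traces of $q_1$ and $q_2$ are therefore at most $T/64$ and $T^2/4$.

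Require $u\in E$ to be orthogonal to:

* $z$, $s$, and the at most $2T-1$ new locations, including the submitted one;
* all frozen $v_i$;
* the top $T$ eigenvectors of $q_1$ and the top $T$ eigenvectors of $q_2$.

These are at most $5T+1\le6T$ linear conditions, so they hold on a $T$-dimensional subspace $E'\subseteq E$. On $E'$ we have $q_1(u)\le\|u\|^2/64$ and $q_2(u)\le T\|u\|^2/4$.

We claim that the symmetric polyhedron
$$\big\{u\in E':\ |\langle v_i,4\sigma Tu\rangle|\le\tfrac12\ \text{ for all }i\in I\big\}\tag{A.4}$$
contains a unit vector. This is clear if it is unbounded. Otherwise it has a vertex $u$, at which at least $T$ constraints are tight. Then $T/4\le q_2(u)\le T\|u\|^2/4$, so $\|u\|\ge1$ and we can scale $u$ down.

Take such a unit vector $u$, with its sign chosen so that $\sum_i\langle v_i,z\rangle\langle v_i,u\rangle\le0$. Reply with $(z+s+4\sigma Tu,\,-t)$ and move the center to $z+\sigma u$.

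**Compatibility.** Since $u$ is orthogonal to the new locations, the reply pairs with each new item exactly as the decoy $(z+s,-t)$ does. This gives (G2), and (G1) for new items. For $i\in I$, the margin, (A.3) and (A.4) give
$$a_i-t+\langle y_i,z+s+4\sigma Tu\rangle\ \ge\ T\gamma_i^2-t+\gamma_iN(y_i)\Big(1-\frac14-\frac\sigma{5\gamma_i}-\frac12\Big)\ \ge\ 0.$$

**Invariants.** The squared norm of the center grows by $\sigma^2$. The sum in (A.3) grows by at most $q_1(u)\le1/64$. Frozen inner products do not change, and the others end at most $\frac18+\sigma/\gamma_i\le\frac14$ in absolute value.

Inequality (A.2) is unchanged for all new items other than the reply. For the reply, its left side is
$$-t+\|z\|^2+\langle s,z\rangle+4t\ \ge\ 3t-\tfrac25t=\tfrac{13}5t,$$
because $\|s\|\le\frac25\sigma\sqrt T$. The reply's location has $N\le N(z)+N(s)+4\sigma T\le7\sigma T$. So the right side of (A.2) is at most $\frac{12}5t$, and (A.2) holds.

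**Conclusions.** Claim 2 is immediate from the construction. By (A.2) and (A.3), new and old items respectively satisfy
$$\alpha_z\ge\tfrac t2+\tfrac\sigma5N(y),\qquad \alpha_z\ge T\gamma_i^2-\tfrac t2+\tfrac34\gamma_iN(y_i).$$
This proves claim 1.

For claim 3, use $N(y)\ge N(y-z)-2\sigma T$. New items satisfy
$$\alpha_z\ge\tfrac t{10}+\tfrac\sigma5N(y-z).$$
After recentering they have margin $\sigma/5=2^4\cdot\sigma/80$, and they form the new group 1. Old items satisfy
$$\alpha_z\ \ge\ T\gamma_i^2-\tfrac t2-\gamma_i\sigma T+\tfrac{\gamma_i}2N(y_i-z)\ \ge\ T\big(\tfrac{\gamma_i}2\big)^2+\tfrac{\gamma_i}2N(y_i-z).$$
So group $j$ keeps margin $2^{j+2}\sigma\ge2^{j+4}\cdot\sigma/80$ and becomes group $j+1$. ∎

### A.2 Proof of Theorem 3.4

Use the strategy of Corollary 3.3, with $c'\le\frac13$. Two facts follow directly from the definitions in Section 2.2:

* Small points lie in $\mathcal B(e_n,\frac18)\subseteq\mathcal B(o,2)$.
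* Small cuts satisfy $\ell\ge\frac14-\frac2{400}-\frac3{40}\ge\frac16$ on $\mathcal B(o,\frac34)$.

We maintain a finite set $P\subseteq\mathcal B(o,2)$ and a finite family $H$ of halfspaces containing $P$. Initially $H$ is empty and $P=P_0$ is the vertex set of a polytope between $\mathcal B(o,\frac12)$ and $\mathcal B(o,\frac34)$. Every recorded point is added to $P$, and every recorded cut is added to $H$.

**LO calls.** Let the query be a unit vector $d$. Let $\lambda$ be the minimum of $\langle d,\cdot\rangle$ over $P$ and the decoy points. Add the halfspace $\{\langle d,x\rangle\ge\lambda\}$ to $H$, and write
$$\langle d,x\rangle-\lambda=\omega(x_n-1)+\omega'\tfrac{1+x_n}2+\langle\bar d,\bar x\rangle .$$
The halfspace contains $\mathcal B(o,\frac12)$, so evaluating at $o$ gives $\omega+\frac32\omega'\ge\frac12$.

If $\omega\le0$, then $\omega'\ge\frac13$, so the halfspace contains $\mathcal B(e_n,\frac13)$. All small points lie in its interior, and $\lambda$ is attained in $P$. No round is played.

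If $\omega>0$, the halfspace is the cut $(\bar d/\omega,\omega'/\omega)$. It is compatible with all decoy points, and we submit it. If $\lambda$ was attained at a decoy, then by (G2) it is also attained at the reply.

In both cases we return a point of the updated set $P$ with value $\lambda$.

**Ray calls.** Intersect $\mathcal B(o,2)$, the halfspaces in $H$, and the decoy cuts. This set contains $\mathcal B(o,\frac12)$. Let $x$ be the point where the ray exits it. Since $x_n\ge0$, the point $x$ is an item. It is compatible with all decoy cuts, and we submit it.

The decoy set is compact. Hence $x$ lies on the boundary of the ball, of a halfspace in $H$, or of a decoy cut. In the last case it lies on the boundary of the reply, by (G2). We return $x$ with the tangent halfspace of the ball, that member of $H$, or the reply, respectively.

**Consistency.** The halfspace of an LO call contains $P$ by construction. The point of a ray call lies in the ball and in all of $H$ by construction. A reply is compatible with the recorded items by (G1). Because replies are small, a reply point also lies in the ball and in the halfspaces with $\omega\le0$, and a reply cut also contains $P_0$.

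So the invariant is preserved. All answers so far are valid for every convex body that contains $P$ and lies in $\mathcal B(o,2)\cap\bigcap H$.

**Known points are not near-optimal.** Suppose $j\ge1$ rounds have been played and the center is $z$. By (2.2) and (G3), recorded points have $\ell_z\ge g_j/2$. Points of $P_0$ have $\ell_z\ge\frac16\ge g_j/2$. Therefore (2.3) gives
$$\langle\nu_z,x\rangle\ge1+g_j/4\qquad\text{for all }x\in\operatorname{co}P.\tag{A.5}$$
Moreover, $\nu_z$ lies in $\mathcal B(o,2)\cap\bigcap H$, by (G3) and (G4).

After each output $x_k$, we make one extra ray call through $x_k$, in any direction if $x_k=o$. At that moment at most $2k+1$ rounds have been played. If $x_k$ is feasible for the final body, it lies between $o$ and the returned point, so it lies in $\operatorname{co}P$ at that moment. By (A.5),
$$f(x_k)-\tfrac12\ \ge\ \|x_k\|-1\ \ge\ g_{2k+1}/4\ \ge\ \epsilon_k$$
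for suitable absolute constants $c\le1$ and $C$.

**The body.** Run the method indefinitely, and let $z$ be a limit point of the centers. Let $\mathcal X$ be the closed convex hull of $\nu_z$ and all points ever added to $P$. It satisfies (2.1) and lies in every halfspace of $H$, so all answers are valid. Passing to the limit in (A.5) gives $\langle\nu_z,x\rangle\ge1$ on $\mathcal X$. Hence $x^*=\nu_z$ and $f(x^*)=\frac12$, which proves the first statement.

**The polytope.** Stop after the extra call for $x_K$, and take $\operatorname{co}(P\cup\{\nu_z\})$ for the current center $z$. By (A.5), $\nu_z$ is the minimizer and is a vertex. Its distance from the hull of the other vertices is at least $\epsilon_K$. ∎

## B Omitted Proofs from Section 4

Notation in this appendix is independent of Section 3. The body will be
$$\mathcal X_\varphi=\{(y,h):\varphi(y)\le h\le1\}$$
for a convex function $\varphi$ on $\mathbb R^{2m}$. Minimizing $f$ over it amounts to minimizing $\varphi(y)+\frac12\|y\|^2$.

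### B.1 Three Lemmas

**Lemma B.1** (Gluing). *Let $\Lambda\ge1$, and let $A,A'$ be symmetric with eigenvalues in $[1/\Lambda,\Lambda]$. Suppose a convex function is quadratic with Hessian $A$ on $\mathcal B(p,r)$. Then it can be changed inside $\mathcal B(p,r/2)$ so that it stays convex, keeps its gradient at $p$, and is quadratic with Hessian $A'$ on $\mathcal B(p,r/(8\Lambda^2))$.*

*Proof.* Normalize so that $p=0$, $r=1$, and the function is $\frac12y^\top Ay$ on the unit ball. Let $\chi(t)=t^2/2$ for $0\le t\le\Lambda^{-3/2}/8$, continued linearly with the same slope. On the unit ball, use
$$\max\Big\{\tfrac12y^\top Ay,\ \ \tfrac1{16\Lambda}+\chi\big(\sqrt{y^\top A'y}\big)\Big\}.$$
For $\|y\|\ge\frac12$, the first term is at least $\frac{\|y\|}{4\Lambda}\ge\frac1{16\Lambda}+\frac{\|y\|}{8\Lambda}$, which bounds the second term. For $\|y\|\le1/(8\Lambda^2)$, the second term equals $\frac1{16\Lambda}+\frac12y^\top A'y$ and is the larger one. The new function is locally convex, hence convex. ∎

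Write $y=(y',y'')\in\mathbb R^m\times\mathbb R^m$. Let $M\ge1$ and $\rho>0$, and let $G$ be symmetric with $\|G\|\le M$. For $s\in[0,1]$, put $d=3-2s$ and $\kappa_s=1+M^2(d-s^2/d)\ge1$. Define
$$Q_s(y)=\tfrac d2\big\|y'+\tfrac sdGy''\big\|^2+\tfrac{\kappa_s}2\|y''\|^2,\qquad \Psi(y)=\max_{s\in[0,1]}\Big\{Q_s(y)+\tfrac{s\rho^2}2\Big\}.$$
Note that $Q_0$ does not depend on $G$, and that $Q_1(y)=\frac12\|y'+Gy''\|^2+\frac12\|y''\|^2$.

**Lemma B.2** (Envelope of shears). *The function $\Psi$ is strongly convex. It equals $Q_0$ for $\|y\|\ge\rho$, and it equals $Q_1+\rho^2/2$ for $\|y\|\le\rho/(3M)$. Moreover:*

1. *two products with $G$ determine $\Psi$ on a given line, and two more determine $\partial\Psi$ at a point of that line;*
2. *two products with $G$ determine the maximizer of $\langle w,\cdot\rangle-\Psi$ for a given $w$.*

*Proof.* The $Q_s$ are positive definite and continuous in $s$, so $\Psi$ is strongly convex. With $R=\|y'\|^2+M^2\|y''\|^2$,
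$$2Q_s(y)=dR+2s\langle y',Gy''\rangle-\tfrac{s^2}d\big(M^2\|y''\|^2-\|Gy''\|^2\big)+\|y''\|^2 .$$
The function $s^2/d$ is convex in $s$, with derivative in $[0,4]$. So $Q_s(y)$ is concave in $s$, and
$$-7M^2\|y\|^2\le-7R\le2\,\partial_sQ_s(y)\le-R\le-\|y\|^2.$$
Hence the maximum defining $\Psi$ is attained at $s=0$ in the first stated region and at $s=1$ in the second.

For claim 1, all values $Q_s(y)$ are determined by $Gy''$, which is affine along the line. All gradients $\nabla Q_s(y)$ are determined once $Gy'$ and $G(Gy'')$ are also known. The set $\partial\Psi(y)$ is the convex hull of the gradients for the maximizing $s$.

For claim 2, the function $\langle w,y\rangle-Q_s(y)-s\rho^2/2$ is strongly concave in $y$ and convex in $s$, so it has a saddle point. Its maximum over $y$ is
$$\frac{\|w'\|^2}{2d}+\frac{\|w''-\frac sdGw'\|^2}{2\kappa_s}-\frac{s\rho^2}2 .$$
One product, $Gw'$, lets us minimize this over $s$. For a minimizing $s$, the required maximizer is
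$$y''=\big(w''-\tfrac sdGw'\big)/\kappa_s,\qquad y'=w'/d-\tfrac sdGy'',$$
which takes one more product. ∎

Let $\mathcal W(m,p)$ be the law of $\Gamma\Gamma^\top$, where $\Gamma$ is an $m\times p$ standard Gaussian matrix. We use standard facts about this law [4]. The adaptive use of the decomposition below follows [1].

**Lemma B.3** (Kernel vectors are hard to find). *Let $m\ge20$ and $W\sim\mathcal W(m,m-1)$. Suppose a deterministic algorithm makes at most $m/2$ adaptive products with $W$. The probability that some query $q\ne0$ has $q^\top Wq\le\delta\|q\|^2$ is $O(\sqrt{m\delta})$.*

*Proof.* We may orthonormalize the queries and consider the event that their span contains such a $q$. This event is determined by the transcript.

Let $W\sim\mathcal W(m,p)$, and take an orthonormal basis that starts with the first query. Projecting the other rows of $\Gamma$ onto its first row and onto the orthogonal complement gives
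$$W=\begin{pmatrix}\omega&\sqrt\omega\,\xi^\top\\ \sqrt\omega\,\xi&\xi\xi^\top+W'\end{pmatrix},$$
where $\omega\sim\chi^2_p$, $\xi\sim\mathcal N(0,I)$ and $W'\sim\mathcal W(m-1,p-1)$ are independent. The first answer reveals $(\omega,\xi)$, and later queries amount to products with $W'$.

By induction, the transcript is a function, the same for every $p$, of independent Gaussian vectors and variables $\omega_i\sim\chi^2_{p-i}$ with $0\le i\le m/2-1$.

Compare $p=m-1$ with $p=m+3$. Under $\chi^2_{a+4}$, the likelihood ratio of $\chi^2_a$ to $\chi^2_{a+4}$ has second moment
$$\frac{a(a+2)}{(a-2)(a-4)}.$$
Here $a\ge m/2$, so each factor is $1+O(1/m)$ and their product is $O(1)$.

For $p=m+3$ we have $\mathbb E\operatorname{tr}W^{-1}=m/(p-m-1)=m/2$. The event implies $\operatorname{tr}W^{-1}\ge1/\delta$, so under this law it has probability at most $m\delta/2$. The Cauchy–Schwarz inequality gives the claim for $p=m-1$. ∎

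### B.2 Proof of Theorem 4.1

Set
$$M=m^6,\quad \Lambda=4M^2,\quad \rho=\frac1{32\Lambda^2},\quad \beta=\frac\rho{9M},\quad \eta=\frac\beta M,\quad \theta=\frac\eta{8\Lambda^2}.$$
Then $\log(1/\theta)=O(\log n)$.

Let $W_1,W_2,\dots$ be independent with law $\mathcal W(m,m-1)$, each conditioned on two events: $\|W\|\le m^3$, and the unit kernel vector $\nu$ satisfies $|\langle\nu,e_1\rangle|\ge1/m$. These events have probability $1-o(1)$, since $\mathbb E\operatorname{tr}W<m^2$ and the kernel is a uniformly random line.

**Construction.** Start with $\varphi_0=\frac12\|y\|^2$ and $z_0=0$, and let $r_j=\theta^j/4$. We maintain that $\varphi_j$ is convex, that it has Hessian $I$ on $\mathcal B(z_j,r_j)$, and that $z_j$ minimizes $\varphi_j+\frac12\|y\|^2$.

For stage $j\ge1$, rescale $\mathcal B(z_{j-1},r_{j-1})$ to the unit ball, subtract the tangent at its center, and divide by $r_{j-1}^2$. The function becomes $\frac12\|y\|^2$ on that ball. Since $\nabla\varphi_{j-1}(z_{j-1})=-z_{j-1}$, the quantity to be minimized is still the function plus $\frac12\|y\|^2$.

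Put $G=m^3W_j$ and $p=(0,-\beta e_1)$. The Hessians $A_0$ and $A_1$ of $Q_0$ and $Q_1$ have eigenvalues in $[1/\Lambda,\Lambda]$. We make three changes.

1. Apply Lemma B.1 on $\mathcal B(p,\frac12)$ to obtain Hessian $A_0$ on $\mathcal B(p,2\rho)$. This step does not depend on $W_j$.
2. Add $(\Psi-Q_0)(y-p)$. By Lemma B.2, the function stays convex and has Hessian $A_1$ on $\mathcal B(p,3\beta)$. The minimizer becomes $z=p-2(I+A_1)^{-1}p\in\mathcal B(p,2\beta)$.
3. Apply Lemma B.1 on $\mathcal B(z,\eta)$ to obtain Hessian $I$ on $\mathcal B(z,\theta)$.

Undoing the normalization gives $\varphi_j$ and $z_j$, and turns $\mathcal B(z,\eta)$ into a ball $B_j$.

In step 2, $I+A_1=\left(\begin{smallmatrix}2I&G\\G&2I+G^2\end{smallmatrix}\right)$, so
$$z''-p''=4\beta(4I+G^2)^{-1}e_1.$$
This vector has norm at least $\beta|\langle\nu,e_1\rangle|\ge\beta/m$, and its product with $G$ has norm at most $\beta$. For any $y\in\mathcal B(z,\eta)$, the vector $q=y''-p''$ therefore satisfies $\|q\|\ge\beta/(2m)$ and $\|Gq\|\le2\beta$. Hence
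$$q\ne0,\qquad q^\top W_jq\le\frac4{m^2}\|q\|^2.\tag{B.1}$$

All the functions constructed are convex and equal $\frac12\|y\|^2$ outside $\mathcal B(0,\frac14)$. On that ball they are therefore $\frac14$-Lipschitz and at most $\frac18$ in absolute value. The changes are confined to nested balls with radii tending to zero. So $\varphi_j$ converges uniformly to a convex function $\varphi$, and $z_j$ converges to the minimizer $z_\infty$ of $\varphi+\frac12\|y\|^2$.

Let $\mathcal X=\mathcal X_\varphi$, which lies between the two stated balls. The compact sets $K_j=B_j\times[-\frac12,\frac12]$ are nested. We have $z_\infty\in\mathcal B(z_j,r_j)$, and $B_j$ has center $z_j$ and radius at least $2r_j$. Thus
$$x\notin K_j\ \Longrightarrow\ \|x-x^*\|\ge r_j.\tag{B.2}$$

**Locality.** List the outputs and calls in order as *events*, so that $x_k$ is event $2k+1$. The *trace* of an event is the output, the exit point of the ray, or the set of all LO minimizers.

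Suppose that two convex bodies with $o$ in their interior agree outside a compact set, and that the trace of a call for one of them avoids this set. Then the bodies agree in a neighborhood of the trace. By convexity, the call has the same trace and the same valid answers for both.

Let $\mathcal X^j$ be the body after step 2 of stage $j$. It depends only on $W_1,\dots,W_j$ and agrees with $\mathcal X$ outside $K_j$. Let $\tau_j\le\infty$ be the first event whose trace meets $K_j$, and set $\tau_0=1$. Then $\tau_j\ge\tau_{j-1}$.

By locality, $\tau_j$ and the run before it are the same on $\mathcal X$ and on $\mathcal X^j$. They are therefore determined by the method's random seed and $W_1,\dots,W_j$.

**Each stage is slow.** Condition on the seed and on $W_1,\dots,W_{j-1}$, and suppose $\tau_{j-1}<\infty$. We claim that each further call on $\mathcal X^j$ can be simulated with at most four products with $W_j$.

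For a ray call, Lemma B.2(1) gives the defining function along the ray and then its subdifferential at the exit point.

For an LO call whose last coordinate is nonpositive, the minimizers lie in the plane $h=1$ and do not depend on $W_j$. For any other LO call, recall that on $\mathcal B(p,2\rho)$ the normalized function is a known affine function plus $\Psi(y-p)$. Use Lemma B.2(2) to optimize with this expression over all of $\mathbb R^{2m}$. If the optimizer lies in $\mathcal B(p,\rho)$, it gives the unique answer. Otherwise no answer lies above that ball, and by locality the answers are those of the known body after step 1.

After each event, we make one more product, with $q=y''-p''$ for the returned or output point $y$. Let $T=\lfloor m/10\rfloor$, and simulate the $T$ events starting at $\tau_{j-1}$. This takes at most $m/2$ products. If one of their traces meets $K_j$, that trace is a single point and its vector $q$ satisfies (B.1).

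Apply Lemma B.3 with $\delta=4/m^2$, letting the simulation stop if a step is undefined for a matrix outside the conditioning events. Dividing by the probability $1-o(1)$ of those events, we obtain for large $m$
$$\Pr\big[\tau_j<\tau_{j-1}+T\ \big|\ \text{seed},W_1,\dots,W_{j-1}\big]\le\tfrac12 .$$
This also holds trivially when $\tau_{j-1}=\infty$.

**Conclusion.** By Azuma's inequality and the Borel–Cantelli lemma, almost surely $\tau_j>jT/3$ for all large $j$. For large $k$, take $j=\lceil3(2k+1)/T\rceil$. Then $\tau_j>2k+1$, so $x_k\notin K_j$. By (B.2) and strong convexity,
$$\operatorname{err}_k\ge\tfrac\mu2r_j^2=\tfrac\mu{32}\theta^{2j}.$$
Since $T=\Omega(n)$ and $\log(1/\theta)=O(\log n)$, this is at least $e^{-Ck\log n/n}$ for an absolute constant $C$ and all large $k$. ∎
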